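# No Universal SOAP: Tight Bounds for Rank Functions That Ignore the Job Size Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When job sizes are unknown, mean response time in the M/G/1 queue is minimized by the Gittins policy, a SOAP policy whose rank function is computed from the job size distribution. We determine how well a SOAP policy with first-come, first-served tiebreaking can do if its rank function is chosen *without* that distribution. Ranks may be nonmonotonic in age and may depend on an independent random seed given to each job. We measure a policy at load $\rho$ by its mean response time ratio to Gittins, in the worst case over size distributions.

Without seeds, the best ratio is exactly $1/(1-\rho)$. With seeds and known load, it is $(1+o(1))\log_4\frac1{1-\rho}$ as $\rho\to1$. If one policy must serve all loads, then for nondecreasing $g\ge1$, ratio $O(g(\ln\frac1{1-\rho}))$ is achievable if and only if $\int_0^\infty du/g(u)<\infty$. In particular, no single such policy has a logarithmic ratio. The randomized bounds are attained by foreground-background scheduling with random weights.

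## 1 Introduction

The best way to schedule jobs of unknown size in the M/G/1 queue depends on the job size distribution. For example,

- *first-come, first-served* (FCFS) is optimal when all sizes are equal;
- *foreground-background* (FB), which serves the job of least age, is optimal when the hazard rate is decreasing; and
- the *Gittins* policy is always optimal [9], but it must be recomputed for each distribution.

All three are *SOAP policies*, a class introduced by Scully, Harchol-Balter, and Scheller-Wolf [10]. A SOAP policy serves the job of minimal *rank*, where rank is a function of the job's age and a static descriptor. The main result of [10] is one response time formula that covers every rank function.

The class is enormous. Ranks may rise and fall many times, and a descriptor may be a random seed, so that each job follows its own random rank function. This raises a question:

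> One analysis works for all rank functions. Can *one rank function* work for all job size distributions?

The answer is no, and we determine how much is lost.

### 1.1 Contributions

Call a SOAP policy *oblivious* if it uses neither job sizes nor their distribution. Its *ratio* at load $\rho$ is the supremum over size distributions of its mean response time divided by that of Gittins. We assume FCFS tiebreaking, the default in [10], and write $L=\ln\frac1{1-\rho}$.

- For *deterministic* oblivious policies, the best ratio is exactly $1/(1-\rho)$ at every load, attained by FB (Theorem 3.1).
- For *randomized* oblivious policies *tuned to the load*, the best ratio as $\rho\to1$ lies between $L/\ln4-O(\sqrt{L\ln L})$ and $L/\ln4+O(\sqrt L)$ (Theorems 5.2 and 6.5).
- For *one randomized oblivious policy used at all loads*, and nondecreasing $g\ge1$, ratio $O(g(L))$ is achievable exactly when $1/g$ is integrable (Theorems 5.4 and 6.2). Thus $O(L\ln^2L)$ is possible and $O(L\ln L)$ is not.

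There are two main obstacles. First, the lower bounds must cover *arbitrary random nonmonotonic ranks*. We reduce any such policy to one monotonic function, its *profile*, and read a bad distribution off the profile (Section 4).

Second, matching the constant $1/\ln4$ requires *comparing directly with Gittins*. The usual benchmark, shortest remaining processing time (SRPT), is too strong: with exponential sizes, it beats Gittins itself by a factor of $(1+o(1))L$ (see [1]).

### 1.2 Related Work

The closest work concerns *randomized multilevel feedback* (RMLF) [2, 4]. Bansal, Kamphorst, and Zwart [1] show that, under moment conditions, an extension of RMLF is within $O(L)$ of SRPT in the GI/GI/1 queue. We borrow from RMLF the idea of demoting jobs at random ages with an exponential lower tail. RMLF is not a SOAP policy, because the law of a job's thresholds depends on its position in the arrival sequence.

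The known logarithmic lower bounds [1, 7] compare against SRPT and use exponential sizes. For such sizes, every work-conserving policy that does not see sizes has the same mean response time. Those bounds therefore measure the cost of not knowing *sizes*, whereas ours measure the cost of not knowing the *distribution*.

Against Gittins, FCFS, FB, and processor sharing each have unbounded ratio, while the distribution-dependent M-SERPT policy has ratio at most 5 [11]. We know of no earlier lower bound against Gittins for the whole oblivious class.

Wierman and Zwart [13] prove an impossibility result of a similar flavor for response time tails. Liu et al. [6] ask how little size advice suffices to match SRPT's heavy-traffic order, and they too focus on the remaining sizes of demoted jobs. Policies that learn the distribution from samples, such as that of [3], are outside our model.

## 2 System Model and Oblivious Policies

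We consider a preempt-resume M/G/1 queue with arrival rate $\lambda$, job size $X>0$, and load $\rho=\lambda\mathbf E[X]<1$. No other moment condition is assumed. Write $\varepsilon=1-\rho$, so $L=\ln(1/\varepsilon)$, and define
$$\Lambda(a)=\lambda\mathbf P\{X>a\},\qquad z_0(a)=\varepsilon+\int_a^\infty\Lambda(t)\,dt,\qquad \tau_0(a)=\int_0^a t\Lambda(t)\,dt .$$
Let $N_\pi=\lambda\mathbf E[T_\pi]$ be the mean number of jobs under policy $\pi$, and let $N^*$ be its value under Gittins. Constants in $O(\cdot)$ are absolute, except that bounds involving a function $g$ may depend on $g$ and the policy.

### 2.1 Oblivious Rank Functions

A SOAP policy gives a job with descriptor $d$ and age $a$ the rank $r(d,a)\in\mathbb R^k$, ordered lexicographically by $\prec$. We assume the regularity conditions of [10, Appendix B] and FCFS tiebreaking.

**Definition 2.1.** An *oblivious* SOAP policy $\pi$ consists of a fixed rank function and a fixed distribution for the descriptor $D$, which is drawn independently of the job's size. The policy is *deterministic* if $D$ is constant. Its *ratio* is
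$$R_\pi(\rho)=\sup\{N_\pi/N^*:\ (\lambda,X)\text{ has load }\rho\}.$$

### 2.2 Known Results

**The SOAP formula.** Let $\omega_a(d,x)=\sup_{a\le b<x}r(d,b)$ be the worst future rank at age $a$, and let $\omega=\omega_0$. An unattained supremum is ordered just below the same value attained [10, Appendix C]. Define
$$C^{\rm old}[\omega]=\inf\{a:r(D,a)\succ\omega\},\qquad C^{\rm new}[\omega]=\inf\{a:r(D,a)\succeq\omega\}.$$
Let $z^{\rm old}[\omega]=1-\lambda\mathbf E[\min\{X,C^{\rm old}[\omega]\}]$, and define $z^{\rm new}$ likewise. By [10, Theorem 5.5], a job with descriptor $d$ and size $x$ has mean response time
$$\mathbf E[T_{d,x}]=\frac{\frac\lambda2\mathbf E[\min\{X,C^{\rm old}[\omega]\}^2]+\mathrm{rec}[\omega]}{z^{\rm old}[\omega]\,z^{\rm new}[\omega]}+\int_0^x\frac{da}{z^{\rm new}[\omega_a]}. \tag{1}$$
The recycled-work term $\mathrm{rec}[\omega]$ is nonnegative, and it is zero if ranks are nondecreasing in age.

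For instance, the *threshold policy* with thresholds $0=b_0<b_1<\cdots$ gives rank $j$ to ages in $[b_{j-1},b_j)$. A job of size $x\in(b_{j-1},b_j]$ then has mean response time
$$\frac{\tau_0(b_j)}{z_0(b_{j-1})\,z_0(b_j)}+\frac{x}{z_0(b_{j-1})}. \tag{2}$$

**Gittins.** Gittins is optimal among nonanticipating policies that do not see sizes [9]. Hence threshold policies give upper bounds on $N^*$, and processor sharing gives $N^*\le\rho/\varepsilon$.

Let $T^*(x)$ be the mean time a job of size at least $x$ takes to reach age $x$ under Gittins. Then $N^*=\lambda\mathbf E[T^*(X)]$, the function $T^*(x)-x$ is nondecreasing, and
$$\int_0^aT^*(x)\Lambda(x)\,dx\ \ge\ \frac{\tau_0(a)}{z_0(a)}. \tag{3}$$
This is the conservation inequality of Kleinrock, Muntz, and Hsu [5]. By Little's law, its left side is the mean unfinished work at ages below $a$. Its right side is the mean workload of a queue whose jobs are truncated at size $a$.

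**SRPT.** We have $L\le N_{\rm SRPT}\le N^*$, where the first inequality is [12, Theorem 5.8].

If $W_r$ is the total remaining size of jobs with remaining size at most $r$, then the number of jobs is $\int_0^\infty W_r\,r^{-2}dr$ (see [8]). Under SRPT, the analysis of old work in [10] gives
$$\mathbf E[W_r]=\frac{\tau_0(r)}{\varepsilon+\lambda\mathbf E[X\mathbf 1(X>r)]}.$$
The denominator is at most $2z_0(r/2)$. Substituting $r=2y$ yields
$$\int_0^\infty\frac{\tau_0(y)}{y^2z_0(y)}\,dy\le4N_{\rm SRPT}. \tag{4}$$

## 3 Deterministic Rank Functions Are Fragile

FB is well known to perform poorly when all sizes are equal (see [1]). No deterministic rank function has a better worst case.

**Theorem 3.1 (Deterministic Ranks).** *For every $\rho\in(0,1)$ and every deterministic oblivious SOAP policy $\pi$,*
$$R_\pi(\rho)\ge R_{\rm FB}(\rho)=\frac1{1-\rho}.$$

*Proof.* For $b\ge0$, let $c(b)=\inf\{a:r(a)\succeq r(b)\}$.

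Suppose $c(b)=0$ for all $b$. Then no rank exceeds any job's worst rank, so $C^{\rm old}=\infty$ in (1). Any $X$ with infinite variance gives $N_\pi=\infty$, while $N^*$ is finite.

Otherwise, some $c=c(b)$ is positive. Give all jobs size $x>c$, and let $\lambda=\rho/x$. At ages below $c$, a job's worst future rank is at least $r(b)$, so both cutoffs are at least $c$. By (1),
$$\mathbf E[T_\pi]\ge\frac{\lambda c^2}{2(1-\lambda c)^2}+\frac c{1-\lambda c}.$$
As $x\downarrow c$, the right side tends to $\varepsilon^{-1}c\,(\frac{\rho}{2\varepsilon}+1)$. The mean response time of FCFS tends to $c\,(\frac\rho{2\varepsilon}+1)$. Thus $R_\pi(\rho)\ge1/\varepsilon$.

For the upper bound, the left side of (3) is at most $\tau_0(a)+(T^*(a)-a)(1-z_0(a))$. Hence $T^*(a)\ge a+\tau_0(a)/z_0(a)$, as in [5]. Under FB, a job of size $a$ has mean response time $(a+\tau_0(a)/z_0(a))/z_0(a)\le T^*(a)/\varepsilon$. ∎

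## 4 How to Attack Any Rank Function

Fix an oblivious policy $\pi$. We first put (1) in a form that involves neither ties nor nonmonotonicity.

### 4.1 Levels and Profiles

**Definition 4.1.** Let $U$ be uniform on $[0,1]$ and independent of everything else. The *level* of a job of size $a$ is the pair $M(a)=(\omega(D,a),U)$, ordered lexicographically. For a level $\ell$, define
$$q_\ell(a)=\mathbf P\{M(a)\succ\ell\},\qquad z_\ell=\varepsilon+\int_0^\infty\Lambda(a)q_\ell(a)\,da,\qquad \tau_\ell=\int_0^\infty a\Lambda(a)(1-q_\ell(a))\,da.$$
A *profile* is a function $q(a)=\mathbf P\{M(a)\in\mathcal U\}$, where $\mathcal U$ is an upward-closed set of levels. We set $q(0)=0$.

The variable $U$ appears only in the analysis. The functions $q_\ell$ and $q$ are nondecreasing, and *they do not depend on $X$*. We may therefore inspect a profile before choosing the size distribution.

**Lemma 4.2.** *Let $S$ be a random size independent of $(D,U)$, let $\ell=M(S)$, and let $p=\mathbf E[q_\ell(S')\mid\ell]$, where $S'$ is an independent copy of $S$.*

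1. *If the arrivals include a stream of rate $\lambda_s$ with sizes distributed as $S$, then $N_\pi\ge\lambda_s\mathbf E[\tau_\ell/z_\ell^2]$.*
2. *The variable $p$ is uniform on $[0,1]$.*
3. *For any profile $q$, if $p<\mathbf E[q(S)]$, then $q_\ell(a)\le q(a)$ for all $a>0$.*
4. *For every $c\in(0,1)$, some profile has $q(1)=c$.*

*Proof.* For part 1, fix a tagged job with worst rank $\omega$. Let
$$q^>(a)=\mathbf P\{\omega(D,a)\succ\omega\},\qquad q^\ge(a)=\mathbf P\{\omega(D,a)\succeq\omega\}.$$
If $\omega(D,a)\preceq\omega$, then $C^{\rm old}[\omega]\ge a$. If $\omega(D,a)\prec\omega$, then $C^{\rm new}[\omega]\ge a$. Therefore
$$z^{\rm old}[\omega]\le A:=\varepsilon+\int\Lambda q^>,\qquad z^{\rm new}[\omega]\le B:=\varepsilon+\int\Lambda q^\ge,$$
and the numerator in (1) is at least $\int a\Lambda(a)(1-q^>(a))\,da$.

For $\ell=(\omega,u)$ we have $q_\ell=uq^>+(1-u)q^\ge$. Thus $z_\ell=uA+(1-u)B$, and the numerator is at least $\tau_\ell$ for every $u$. The claim follows from
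$$\frac1{AB}=\int_0^1\frac{du}{(uA+(1-u)B)^2}.$$

For part 2, $\mathbf E[p^k]$ is the probability that the first of $k+1$ independent copies of $M(S)$ is the least. Ties have probability zero, so this is $1/(k+1)$. These are the moments of the uniform distribution.

For part 3, if $\ell\notin\mathcal U$, then every level in $\mathcal U$ exceeds $\ell$. In that case $q_\ell\ge q$, so $p\ge\mathbf E[q(S)]$. Hence $p<\mathbf E[q(S)]$ implies $\ell\in\mathcal U$, which implies $q_\ell\le q$.

For part 4, take $\mathcal U=\{\ell:q_\ell(1)\le c\}$ and apply part 2 with $S=1$. ∎

### 4.2 Where the Constant Comes From

The following discussion is informal. In heavy traffic, nearly all work is held by the jobs of worst rank, so a good policy needs those jobs to have large remaining sizes.

Suppose a profile grows at exponential rate $\theta$ near age $x<1$. If most jobs finish within about $1/\theta$ of age $x$, then $\pi$ demotes jobs whose remaining size is only about $1/\theta$. An informed scheduler has two better options.

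- It can hold back *fresh jobs*, which have remaining size about $x$.
- If we add a few jobs of size 1, it can hold back *the jobs that survive past age $x$*, which have remaining size about $1-x$.

A ratio of $R$ thus limits $\theta$ to about $R/\psi(x)$, where
$$\psi(x)=\max\{x,1-x\},\qquad\int_0^1\frac{dx}{\psi(x)}=\ln4 .$$
But $q+\varepsilon$ must grow by a factor of nearly $e^L$ between ages 0 and 1. This forces $R\ln4\gtrsim L$.

## 5 Lower Bounds for Oblivious Policies

### 5.1 Known Load

**Lemma 5.1.** *Let $L$ be sufficiently large, and let $q$ be a profile with $q(1)=L^{-3}$. Suppose $0\le x<x'\le1$, $\Delta=x'-x\in[1/L,1/2]$, and $\theta\in[1,2L]$. If*
$$q(x')\ge L^3e^{\theta\Delta}(q(x)+\varepsilon), \tag{5}$$
*then $R_\pi(\rho)\ge(1-O(1/L))\,\theta\max\{x,1-x'\}$.*

*Proof.* Let $\eta=L(q(x)+\varepsilon)$. By (5), $\varepsilon<\eta\le L^{-5}$. We build a system of load exactly $\rho$ from three streams.

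- *Large* jobs have size 1. Their rate is $\lambda_b=L^2\eta$ if $x<1-x'$, and $\lambda_b=0$ otherwise.
- *Small* jobs have size $S=x+\min\{E,\Delta\}$, where $E$ is exponential with rate $\theta$. Their rate $\lambda_s$ satisfies $\lambda_s\mathbf E[S]+\lambda_b=1-\eta$.
- *Padding* jobs supply the remaining load $\eta-\varepsilon$. Let $m=\lceil L\rceil$ and $\eta_j=\eta(\varepsilon/\eta)^{j/m}$. For $1\le j\le m$, jobs of size $B^j$ arrive at rate $(\eta_{j-1}-\eta_j)/B^j$. We will let $B\to\infty$.

Let $\tau=(\lambda_s\mathbf E[S^2]+\lambda_b)/2$. Since $1/(4L)\le\mathbf E[S]\le1$, we have
$$\tfrac12\le\lambda_s\le4L,\qquad \tau\ge\frac1{16L},\qquad\frac\tau\eta\ge\frac{L^4}{16}. \tag{6}$$

*Cost of $\pi$.* Apply Lemma 4.2 to the small jobs. By (5),
$$\mathbf E[q(S)]\ge e^{-\theta\Delta}q(x')\ge L^2\eta.$$
So whenever $p<L^2\eta$, we have $q_\ell\le q$, and hence $\tau_\ell\ge(1-L^{-3})\tau$. On this event, we bound $z_\ell-\varepsilon$ by four contributions.

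- Padding jobs contribute at most $\eta-\varepsilon$.
- Large jobs contribute at most $\lambda_bL^{-3}\le\eta/L$.
- Small jobs at ages below $x$ contribute at most $\lambda_sx\,q(x)\le\eta/L$.
- Small jobs at ages in $(x,x')$ contribute at most $\lambda_sp/\theta$, because $S$ has density $\theta\,\mathbf P\{S>a\}$ there.

Therefore, for every $B$,
$$N_\pi\ge(1-L^{-3})\,\tau\int_0^{L^2\eta}\frac{\lambda_s\,dp}{\big((1+2/L)\eta+\lambda_sp/\theta\big)^2}\ge(1-O(1/L))\frac{\theta\tau}\eta. \tag{7}$$
The last step uses $\lambda_sL^2\eta/\theta\ge L\eta/4$.

*Cost of Gittins.* Use the threshold policy with thresholds $1,B,\dots,B^m$, adding the threshold $x'$ if $\lambda_b>0$. We evaluate (2) as $B\to\infty$.

In this limit, $z_0(B^j)\to\eta_j$ for $j\ge0$, and $\tau_0(B^j)/B^j\to(\eta_{j-1}-\eta_j)/2$ for $j\ge1$. Jobs of size $B^j$ thus contribute
$$\frac{(\eta_{j-1}-\eta_j)^2}{2\eta_{j-1}\eta_j}+\frac{\eta_{j-1}-\eta_j}{\eta_{j-1}}<3$$
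to the mean number of jobs, since $\eta_{j-1}/\eta_j\le e$. The padding contributes $O(L)$ in total.

For the other jobs, $\tau_0(1)\to\tau$, and there are two cases.

- If $x\ge1-x'$, they contribute at most $\lambda_s\tau/\eta+1\le\tau/(x\eta)+1$.
- If $x<1-x'$, then $1-x'\ge1/4$ and $z_0(x')\ge\lambda_b(1-x')$. Small jobs contribute at most $16\tau/(L\eta)+1$. Large jobs contribute at most $\tau/((1-x')\eta)+4$.

By (6), in both cases and for large enough $B$,
$$N^*\le(1+O(1/L))\frac{\tau}{\eta\max\{x,1-x'\}}.$$
Dividing (7) by this bound proves the lemma. ∎

**Theorem 5.2 (Lower Bound, Known Load).** *For all $\rho$ sufficiently close to 1, every oblivious SOAP policy $\pi$, including one chosen with knowledge of $\rho$, satisfies*
$$R_\pi(\rho)\ge\frac L{\ln4}-O(\sqrt{L\ln L}).$$

*Proof.* We may assume $R:=R_\pi(\rho)\le L/\ln4$. Take a profile with $q(1)=L^{-3}$. Let $J=\lceil\sqrt{L/\ln L}\,\rceil$ and $x_i=i/J$, and for $0\le i<J$ let
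$$\theta_i=\frac{R+C}{\max\{x_i,1-x_{i+1}\}}.$$
Here $C$ is an absolute constant large enough that the conclusion of Lemma 5.1 with $\theta=\theta_i$ would give $R_\pi(\rho)>R$.

For large $L$, each $\theta_i$ lies in $[1,2L]$. Hence (5) fails on every interval $[x_i,x_{i+1}]$, which implies
$$q(x_{i+1})+\varepsilon\le2L^3e^{\theta_i/J}(q(x_i)+\varepsilon).$$
Multiply these inequalities, using $q(0)=0$ and $q(1)=L^{-3}$, and take logarithms:
$$L-3\ln L\le J\ln(2L^3)+(R+C)\big(\ln4+O(1/J)\big).$$
Both $J\ln L$ and $R/J$ are $O(\sqrt{L\ln L})$, so the result follows. ∎

### 5.2 Unknown Load

A policy used at all loads faces a stronger restriction. Take a profile with $q(1)=1/2$, and let
$$\bar q(x)=\frac1x\int_0^xq(a)\,da.$$
This function is nondecreasing and locally Lipschitz on $(0,\infty)$. It satisfies $\bar q\le q$ and $\bar q(2)\ge1/4$.

**Lemma 5.3.** *Let $k\ge0$ be an integer. If $\bar q(x)>0$ and $\bar q(2^kx)\le4^{-k-1}$, then*
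$$R_\pi(1-\bar q(x))\ge\frac{2^k}{1152}\cdot\frac{q(x)}{\bar q(x)}.$$

*Proof.* Let $\varepsilon=\bar q(x)\le4^{-k-1}$ and $y=2^kx$. Jobs of size $y$ arrive at rate $\varepsilon/x$. Jobs of size $x$ arrive at rate $\lambda_s$, where $\lambda_sx=1-\varepsilon-2^k\varepsilon\ge1/2$. The load is $1-\varepsilon$, and $\tau_0(y)\le x$.

Apply Lemma 4.2 with $S=x$, so that $p=q_\ell(x)$. When $p<q(x)/2$, we have
$$z_\ell\le\varepsilon+\bar q(x)+2^k\varepsilon\,\bar q(y)\le3\varepsilon,\qquad \tau_\ell\ge\lambda_sx^2/4\ge x/8.$$
Hence $N_\pi\ge q(x)/(288\varepsilon^2)$.

Now use thresholds $x$ and $y$, or FCFS if $k=0$. Since $z_0(x)=2^k\varepsilon$, equation (2) gives $N^*\le2/(2^k\varepsilon)+2\le4/(2^k\varepsilon)$. ∎

**Theorem 5.4 (Lower Bound, Unknown Load).** *There is an absolute constant $C$ such that the following holds. If $\pi$ is an oblivious SOAP policy and $g:(0,\infty)\to[1,\infty]$ is measurable with $R_\pi(1-e^{-u})\le g(u)$ for all $u$, then*
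$$\int_0^\infty\frac{du}{g(u)}\le C.$$

*Proof.* First suppose $q(0+)>0$. Fix any $\rho$, and let jobs of sizes $x<1$ and 1 each carry load $\rho/2$. By Lemma 4.2, a job of size $x$ has $q_\ell\le q$ with probability at least $q(0+)$. On that event, $\tau_\ell\ge\rho/8$ and $z_\ell\le1$. Thus $N_\pi\ge\rho^2q(0+)/(16x)$, which diverges as $x\to0$, while $N^*\le\rho/\varepsilon$. So $g$ is identically infinite, and the claim holds.

Now suppose $q(0+)=0$. Choose ages $y_k$ with $\bar q(y_k)=4^{-k-1}$. On $I=\{x\le y_0:\bar q(x)>0\}$, define the measure
$$\mu(dx)=\frac{\bar q'(x)}{q(x)}\,dx.$$
Since $\bar q'=(q-\bar q)/x$ almost everywhere and $\bar q\le q$, we have both $\mu(dx)\le dx/x$ and $\mu(dx)\le d\ln\bar q(x)$.

Partition $I$ into the sets $I_k=I\cap(2^{-k-1}y_{k+1},\,2^{-k}y_k]$ for $k\ge0$. Using the first bound on $\mu$ below $y_{k+1}$ and the second above it,
$$\mu(I_k)\le(k+1)\ln2+(k+1)\ln4.$$
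Lemma 5.3 applies throughout $I_k$. Substituting $u=-\ln\bar q(x)$ gives
$$\int_{\ln4}^\infty\frac{du}{g(u)}=\int_I\frac{q(x)/\bar q(x)}{g(-\ln\bar q(x))}\,\mu(dx)\le1152\ln8\sum_{k\ge0}\frac{k+1}{2^k}.$$
The interval $(0,\ln4)$ adds at most $\ln4$. ∎

## 6 Policies That Match the Lower Bounds

### 6.1 FB with Random Weights

Give each job a weight $V\in(0,1]$ with absolutely continuous distribution function $\Phi$, and use the rank function
$$r(v,a)=a/v.$$
We call this oblivious policy $\Phi$-FB. A job reaches rank $y$ at age $yV$. Define
$$\begin{aligned}
z(y)&=1-\lambda\mathbf E[\min\{X,yV\}]=z_0(y)+\int_0^y\Lambda(t)\Phi(t/y)\,dt,\\
\tau(y)&=\tfrac\lambda2\mathbf E[\min\{X,yV\}^2]\le\tau_0(y),\\
n(y)&=\lambda\mathbf P\{X>yV\}=\frac1y\int_0^y\Lambda(t)\Phi'(t/y)\,dt,
\end{aligned}$$
and let $W=\tau/z$. The functions $z$ and $\tau$ are locally Lipschitz, and almost everywhere
$$m(y):=-z'(y)=\lambda\mathbf E[V\mathbf 1(X>yV)],\qquad\tau'(y)=y\lambda\mathbf E[V^2\mathbf 1(X>yV)].$$

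**Lemma 6.1.** *Under $\Phi$-FB,*
$$N_\pi\le L+2\int_0^\infty\frac{n(y)}{z(y)}W'(y)\,dy\qquad\text{and}\qquad\int_0^\infty\frac{W'(y)}y\,dy\le4N_{\rm SRPT}.$$

*Proof.* Let $Y=X/V$. By (1), $N_\pi=\lambda\mathbf E[\tau(Y)/z(Y)^2]+\lambda\mathbf E[X/z(Y)]$. By Tonelli's theorem, the first term is
$$\int_0^\infty n\Big(\frac{\tau'}{z^2}+\frac{2\tau m}{z^3}\Big)dy.$$
Since $\lambda\mathbf E[X\mathbf 1(Y>y)]=z-\varepsilon+ym$, the second term is
$$\rho+\int_0^\infty(z-\varepsilon+ym)\frac m{z^2}\,dy=L+\int_0^\infty\frac{ym^2}{z^2}\,dy.$$
Cauchy–Schwarz gives $ym^2\le n\tau'$. Adding the two terms and using $W'=\tau'/z+\tau m/z^2$ proves the first claim.

For the second, Tonelli's theorem gives $\int W'/y\,dy=\int W/y^2\,dy$. Now use $W\le\tau_0/z_0$ and (4). ∎

### 6.2 Unknown Load

**Theorem 6.2 (Integral Test).** *Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing, and let $G=\int_0^\infty du/g(u)$. Some fixed oblivious SOAP policy has $R_\pi(\rho)=O(g(L))$ as $\rho\to1$ if and only if $G<\infty$. When $G<\infty$, one $\Phi$-FB policy satisfies*
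$$N_\pi\le(16\,G\,g(L)+17)\,N_{\rm SRPT}$$
*at every load and for every size distribution.*

*Proof.* For necessity, apply Theorem 5.4 to the function that equals a suitable multiple of $g$ for large $u$ and is infinite elsewhere.

For sufficiency, let
$$v(u)=1-\frac1{2G}\int_0^u\frac{ds}{g(s)},$$
and let $V=v(E)$, where $E$ is exponential with rate 1. Then $V>1/2$ and $\Phi(v(u))=e^{-u}$. In particular, $\Phi'\le2Gg(L)\Phi$ almost everywhere on the set where $\Phi\ge\varepsilon$.

The part of the integral defining $n(y)$ where $\Phi(t/y)\ge\varepsilon$ is therefore at most $2Gg(L)z(y)/y$. The rest is at most $\varepsilon\Lambda(y/2)\le2\varepsilon/y$, because $a\Lambda(a)\le\rho$. Hence
$$\frac{n(y)}{z(y)}\le\frac{2Gg(L)+2}{y}.$$
Lemma 6.1 and $L\le N_{\rm SRPT}$ complete the proof. ∎

### 6.3 Known Load

Section 4.2 suggests letting $\ln\Phi$ grow at a rate proportional to $1/\psi$. For large $L$, set
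$$\xi=\frac1{\sqrt L},\qquad\gamma=\frac{L}{\int_\xi^1dt/\psi(t)},\qquad\Phi(v)=v^2\exp\Big(-\gamma\int_v^1\frac{dt}{\psi(t)}\Big)\quad(0\le v\le1). \tag{8}$$
Then $\gamma=L/\ln4+O(\sqrt L)$, and $\Phi(v)\le\varepsilon v^2$ for $v\le\xi$.

To compare this policy with Gittins, we define
$$h(y)=\sup_{0\le a<y,\ \Lambda(a)>0}\frac{\int_a^y\Lambda(t)\,dt}{\Lambda(a)},\qquad n_*(s)=\sup_{y>0}\frac{(s-z_0(y))^+}{h(y)}\quad(\varepsilon\le s\le1).$$
Informally, $n_*(s)$ is a lower bound on the rate at which jobs must be demoted to set aside load $s-\varepsilon$. Directly from the definitions,
$$n_*(z_0(a))\le\Lambda(a)\qquad\text{for all }a\ge0. \tag{9}$$
As a bounded supremum of nondecreasing affine functions, $n_*$ is convex, continuous, and nondecreasing. Also, $n_*(\varepsilon)=0$.

For $s\in(\varepsilon,1]$, let $a(s)$ be the unique age with $z_0(a(s))=s$, and let $\tau_*(s)=\tau_0(a(s))$.

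**Lemma 6.3.** *For every size distribution,*
$$N^*\ge2\int_\varepsilon^1\frac{n_*(s)\tau_*(s)}{s^3}\,ds.$$

*Proof.* Let $f(s)=T^*(a(s))$. For $t>0$, let $a_t=\inf\{a:T^*(a)>t\}$, taking $T^*=\infty$ beyond the maximum job size. By (9) and the monotonicity of $T^*$,
$$\lambda\mathbf P\{T^*(X)>t\}\ge\Lambda(a_t)\ge n_*(z_0(a_t))\ge\int_\varepsilon^1\mathbf 1(f(s)>t)\,n_*'(s)\,ds.$$
Integrating over $t$ gives $N^*\ge\int_\varepsilon^1fn_*'$.

Let $\varphi(s)=2\int_s^1\tau_*(u)u^{-3}du$. Since $\tau_*$ is nonincreasing, $\varphi(s)\le\tau_*(s)/s^2$. Together with (3), this gives
$$\int_s^1f\ \ge\ \frac{\tau_*(s)}s\ \ge\ \int_s^1\varphi\qquad\text{for all }s\in(\varepsilon,1].$$
The function $n_*'$ is nonnegative and nondecreasing, so it is a nonnegative mixture of indicators of intervals $(s,1]$. Hence $\int fn_*'\ge\int\varphi n_*'$. By Tonelli's theorem, the last integral equals the claimed bound. ∎

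**Lemma 6.4.** *With $\Phi$ as in (8) and $L$ sufficiently large, for every size distribution and every $y>0$,*
$$n(y)\le\gamma\,n_*(z(y))+O(\sqrt L)\,\frac{z(y)}y.$$

*Proof.* Changing the unit of time, we may assume $y=1$. Write $h=h(1)$, $z=z(1)$, and
$$\sigma=\int_0^1\Lambda\Phi=z-z_0(1).$$
Then $\sigma\le z$ and $n_*(z)\ge\sigma/h$. By (8),
$$n(1)=\gamma\int_0^1\frac{\Lambda(t)\Phi(t)}{\psi(t)}\,dt+2\int_0^1\frac{\Lambda(t)\Phi(t)}t\,dt.$$
Splitting at $t=\xi$ bounds the second term by $2\varepsilon+2\sigma/\xi=O(\sqrt L)z$. Since $\gamma\xi=O(\sqrt L)$, it remains to show
$$\int_0^1\Lambda\Phi\Big(\frac1\psi-\frac1h\Big)\le18\,\xi\sigma. \tag{10}$$

If $h\le1/2$, this is immediate from $\psi\ge1/2$. Otherwise, choose $a$ with $\Lambda(a)>0$ and $\int_a^1\Lambda\ge(h-\xi)\Lambda(a)$. Then $1-a\ge h-\xi$. Let $b=a+h-2\xi<1$. From
$$(h-\xi)\Lambda(a)\le\int_a^1\Lambda\le(b-a)\Lambda(a)+\Lambda(b)$$
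we get $\Lambda(b)\ge\xi\Lambda(a)$. We split the integral in (10) into two parts.

*Outside $[a,b-2\xi]$.* If $t<a$, then $\psi(t)\ge1-a\ge h-\xi$. If $t>b-2\xi$, then $\psi(t)\ge t\ge h-4\xi$. In both cases $1/\psi(t)-1/h\le16\xi$, so this part is at most $16\xi\sigma$.

*Inside $[a,b-2\xi]$.* Since $(\ln\Phi)'\ge\gamma$,
$$\int_a^{b-2\xi}\Lambda\Phi\le e^{-\gamma\xi}\Lambda(a)\Phi(b-\xi).$$
On the other hand,
$$\sigma\ge\int_{b-\xi}^b\Lambda\Phi\ge\xi^2\Lambda(a)\Phi(b-\xi).$$
As $1/\psi\le2$, this part is at most $2\xi^{-2}e^{-\gamma\xi}\sigma$, which is at most $2\xi\sigma$ for large $L$. This proves (10). ∎

**Theorem 6.5 (Optimal Ratio, Known Load).** *For all $\rho$ sufficiently close to 1, the $\Phi$-FB policy defined by (8) satisfies $R_\pi(\rho)\le L/\ln4+O(\sqrt L)$. Consequently, over oblivious SOAP policies,*
$$\inf_\pi R_\pi(\rho)=(1+o(1))\log_4\frac1{1-\rho}\qquad\text{as }\rho\to1.$$

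*Proof.* We claim that for almost every $y$,
$$\frac nzW'\le\gamma\,\frac{1+\xi}{1-\xi}\cdot\frac{n_*(z)\tau_*(z)}{z^3}\,m+O(\sqrt L)\frac{W'}y, \tag{11}$$
where $n$, $z$, $m$, and $W'$ are evaluated at $y$. Note that $z>\varepsilon$, because $\Phi$ is positive on $(0,1]$.

*Case 1: $\xi\tau_0(y)\le yz$.* Since $\Phi(v)\le\min\{v,1\}^2$,
$$n=\lambda\mathbf E[\Phi(X/y)]\le\frac{2\tau_0(y)}{y^2}\le\frac{2z}{\xi y}.$$
The last term of (11) then suffices.

*Case 2: $yz<\xi\tau_0(y)$.* Since $z\ge z_0(y)$, we have $a(z)\le y$, and
$$\tau_0(y)-\tau_*(z)=\int_{a(z)}^yt\Lambda(t)\,dt\le yz\le\xi\tau_0(y).$$
Also $\tau'\le ym$, because $V\le1$. Therefore
$$W'\le\frac{(yz+\tau_0(y))\,m}{z^2}\le\frac{1+\xi}{1-\xi}\cdot\frac{\tau_*(z)\,m}{z^2}.$$
Combining this with Lemma 6.4 gives (11).

Now integrate (11), substituting $s=z(y)$ in its first term. Lemmas 6.1 and 6.3 give
$$N_\pi\le L+\gamma\,\frac{1+\xi}{1-\xi}\,N^*+O(\sqrt L)\,N_{\rm SRPT}\le\Big(\frac L{\ln4}+O(\sqrt L)\Big)N^*.$$
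Theorem 5.2 supplies the matching lower bound. ∎

## 7 Conclusion

The SOAP formula applies to every rank function, so it can be used to prove lower bounds for all of them at once. We have used it to find the cost of choosing ranks without the job size distribution. Randomization lowers the best ratio from $1/(1-\rho)$ to about $\log_4\frac1{1-\rho}$, and not knowing the load costs a further unbounded factor. Monotonic ranks attain all three bounds.

Our results concern SOAP policies with FCFS tiebreaking. They do not cover other tiebreaking rules or policies that react to the system's history, so they leave open the question from [11] of comparing RMLF with Gittins. The second-order term in Theorem 6.5 also remains open.
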